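\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp order of the total radius of Bauer--Fike type discs for certain rational matrices with unitary coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how far the Bauer--Fike discs of the rational matrix
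$T(\lambda)=-B_0+I\lambda+\sum_{i=1}^m B_i/(\lambda-\alpha_i)$ can be shrunk in the worst case, when $B_0,\dots,B_m$ are $n\times n$ unitary matrices and the poles are distinct. These discs are centred at the origin and at the poles, and the sum of their radii has order $m^{3/2}$. We prove the following: $(1)$ discs with the same centres, and with radii depending on $T$, contain all eigenvalues and have total radius at most
$C\sqrt m\,\big(\log(2m)\log(2\min\{m,n\})\big)^{1/4}$;
$(2)$ for all $m$ and $n$, there is an example with diagonal unitary coefficients that requires this order; and
$(3)$ if the radii may depend only on the poles, the optimal worst-case order is $\sqrt{m\log(2m)}$.
The upper bound comes from an extension to matrix residues of the Anderson--Eiderman theorem on Cauchy transforms of point masses.
\end{abstract}

\section{Introduction}\label{sec-1}

A rational matrix is a matrix of rational functions of one complex variable. Its eigenvalues are the points, other than its poles, at which it is singular. Rational matrices of the form
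\begin{equation}\label{eq-T}
T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m},
\end{equation}
with $n\times n$ coefficients and distinct poles, appear when a nonlinear eigenvalue problem is replaced by a rational approximation \cite{SEM}. Regions known to contain the eigenvalues are useful in solving such problems (see, for instance, \cite{BH}). Basavaraju, Hadimani and Jayaraman \cite{BHJ1} bound the moduli of the eigenvalues of \eqref{eq-T} in several ways, and treat more general rational matrices in \cite{BHJ2}. Their first method applies the Bauer--Fike theorem to a block matrix. For unitary coefficients, it places the eigenvalues in $m+1$ discs of radius $(1+\sqrt{4m+1})/2$, centred at the origin and at the poles. One of these discs may need nearly its full radius (Example \ref{ex-1}), so we ask how small the \emph{sum} of the radii can be made. We show that the worst case has order
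\[
\sqrt m\,\big(\log(2m)\,\log(2\min\{m,n\})\big)^{1/4},
\]
uniformly in $m$ and $n$. The lower bound concerns the actual eigenvalues of a single rational matrix. It therefore applies to every method of choosing the radii.

\medskip
The closest earlier work deals with the level sets $\{z:|\sum_{i=1}^m b_i/(z-\alpha_i)|>t\}$ of scalar functions. For $b_i=1$, Macintyre and Fuchs \cite{MF} covered such a set by discs of total radius $O(m\log m/t)$, and Anderson and Eiderman \cite{AE} found the sharp order $m\sqrt{\log m}/t$. Eiderman \cite{Eid} and Eiderman, Nazarov and Volberg \cite{ENV} extended this to general weights and kernels. For $n=1$, our upper bound follows quickly from these results, but applying them entry by entry costs a power of $n$. Hyt\"onen \cite{Hyt} estimates truncated singular integrals with values in uniformly convex spaces, assuming a doubling measure and a bounded scalar operator. Neither assumption is available here. The examples in \cite{AE,ENV} have large level sets, which does not by itself keep the zeros of a given function away from its poles. To our knowledge, the dependence on $n$ obtained below is new, and so is the lower bound for eigenvalues even when $n=1$.

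\medskip
Throughout, $M_n(\CC)$ is the space of $n\times n$ complex matrices, $\|\cdot\|$ is the spectral norm, $\ii=\sqrt{-1}$, and $D(z,r)$ is the closed disc with centre $z$ and radius $r$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. A finite positive Borel measure $\sigma$ on $\CC$ has \emph{linear growth} if $\sigma(D(z,r))\le r$ for all $z$ and $r$. We write
\[
\Lambda=\Lambda(m,n)=\sqrt{\log(2m)\,\log(2\min\{m,n\})}.
\]

\medskip
The paper is arranged as follows. Section \ref{sec-2.1} recalls the bounds of \cite{BHJ1} and defines the quantity to be estimated. Sections \ref{sec-2.2} and \ref{sec-2.3} give the upper bound. The coefficients and the poles of the example are chosen in Sections \ref{sec-2.4} and \ref{sec-2.5}, and the lower bound is proved in Section \ref{sec-2.6}. Section \ref{sec-3} compares the various bounds, and Section \ref{sec-4} gives a numerical illustration.

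\section{Main results}\label{sec-2}

After some preliminaries, we prove an upper bound for arbitrary coefficients (Theorem \ref{thm-upper}). We then construct an example with unitary coefficients that matches it (Theorem \ref{thm-lower}).

\subsection{Rational matrices and inclusion discs}\label{sec-2.1}

Let $T(\lambda)$ be as in \eqref{eq-T} and put $\alpha_0=0$. The block matrix used in \cite{BHJ1} is
\[
C_T=\begin{bmatrix}
\alpha_1I&&&-I\\
&\ddots&&\vdots\\
&&\alpha_mI&-I\\
B_1&\cdots&B_m&B_0
\end{bmatrix}.
\]
Taking a Schur complement gives, away from the poles,
\begin{equation}\label{eq-det}
\det(\lambda I-C_T)=\det T(\lambda)\prod_{i=1}^m(\lambda-\alpha_i)^n .
\end{equation}
Let $E=C_T-\operatorname{diag}(\alpha_1I,\dots,\alpha_mI,0)$. By the Bauer--Fike theorem, the eigenvalues of $T(\lambda)$ lie in $\bigcup_{i=0}^mD(\alpha_i,\|E\|)$. It is shown in \cite{BHJ1} that $\|E\|\le(1+\sqrt{4m+1})/2$ when all coefficients are unitary.

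A second bound from \cite{BHJ1,BHJ2} is that no eigenvalue exceeds in modulus the largest zero of
\[
q(x)=x-\|B_0\|-\sum_{i=1}^m\frac{\|B_i\|}{x-|\alpha_i|}.
\]
This bound is attained by the rational matrix $q(\lambda)I$. Thus the same data give nothing better for the largest modulus, and we turn to the discs themselves. Define
\[
\beta(T)=\min\Big\{\sum_{i=0}^m r_i:\ r_i\ge0\text{ and every eigenvalue of $T(\lambda)$ lies in }\bigcup_{i=0}^mD(\alpha_i,r_i)\Big\}.
\]

\subsection{Bounds on level sets using the trace exponential}\label{sec-2.2}

We first estimate the set on which $\sum_iB_i/(z-\alpha_i)$ has large norm. As in \cite{AE,ENV}, we test against a measure on this set and use the oddness of the Cauchy kernel. Symmetrizing this kernel is an idea of Melnikov \cite{Mel}. The trace exponential is borrowed from the theory of matrix concentration \cite{AW,Tro}. We need Frostman's lemma and a standard fact about traces.

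\begin{theorem}[Frostman; Theorem 8.8 of \cite{Mat}]\label{thm-frostman}
Let $Z\subset\CC$ be compact, and let $\mathcal H(Z)$ be the infimum of the total radii of finite families of open discs covering $Z$. Then $Z$ carries a measure $\tau$ of linear growth with $\tau(Z)\ge c\,\mathcal H(Z)$.
\end{theorem}

\begin{fact}\label{fact-trace}
On Hermitian matrices, the function $\Phi(X)=\tr e^X$ satisfies $\Phi'(X)[A]=\tr(Ae^X)$ and
\[
\Phi(X+A)\le e^{\|A\|}\Phi(X),\qquad |\Phi'''(X)[A_1,A_2,A_3]|\le\|A_1\|\|A_2\|\|A_3\|\,\Phi(X).
\]
\end{fact}

The first inequality follows from Weyl's inequalities. By Duhamel's formula, $\Phi'''(X)[A_1,A_2,A_3]$ is an average of the numbers $\tr(A_1e^{s_1X}A_2e^{s_2X}A_3e^{s_3X})$ and those with $A_2,A_3$ exchanged, where $s_j\ge0$ and $s_1+s_2+s_3=1$. H\"older's inequality for Schatten norms then gives the second.

For $r>0$, put $\cK_r(z)=\bar z/\max\{|z|,r\}^2$. This function is odd, equals $1/z$ for $|z|\ge r$, is bounded by $1/r$, and has Lipschitz constant $1/r^2$.

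\begin{lemma}\label{lem-exp}
Let $\sigma$ have linear growth, let $f:\CC\to M_n(\CC)$ be a Borel function with $\|f\|\le1$, and let $J\ge1$ be an integer. Then
\[
\int\Big\|\int(\cK_{2^{-J}}-\cK_1)(z-w)f(w)\,d\sigma(w)\Big\|\,d\sigma(z)\le C\min\big\{J,\sqrt{J\log(2n)}\big\}\,\sigma(\CC).
\]
\end{lemma}

\begin{proof}
Write $f=G_1+\ii G_2-(1+\ii)2I$ with $G_1,G_2$ Hermitian and between $I$ and $3I$. This shows that we may replace $f$ by a Hermitian function $G$ with $I\le G\le3I$. We treat the real part of the kernel; the imaginary part is handled in the same way.

The function $h_j=\operatorname{Re}(\cK_{2^{-j-1}}-\cK_{2^{-j}})$ is odd, vanishes outside $D(0,2^{-j})$, is bounded by $3\cdot2^j$, and has Lipschitz constant at most $5\cdot4^j$. Put
\[
Y_j(z)=\int h_j(z-w)G(w)\,d\sigma(w),\qquad X_j=\sum_{0\le i<j}Y_i .
\]
By linear growth, $\int|h_j(z-w)|\,d\sigma(w)\le3$, $\|Y_j\|\le C$ and $\|Y_j(z)-Y_j(w)\|\le C2^j|z-w|$. Hence $\|X_J\|\le CJ$, and
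\begin{equation}\label{eq-lip}
\|X_j(z)-X_j(w)\|\le C\quad\text{whenever } |z-w|\le2^{-j}.
\end{equation}

Fix $s\in[-1,1]$ and set $a_j=\int\Phi'(sX_j)[G]\,d\sigma$. Since $I\le G\le3I$, we have $a_j\ge\int\Phi(sX_j)\,d\sigma$ and $a_0\le3n\,\sigma(\CC)$. Taylor's formula and Fact \ref{fact-trace} give
\[
a_{j+1}\le a_j+Cs^2a_j+s\iint h_j(z-w)\,\Phi''(sX_j(z))[G(z),G(w)]\,d\sigma(w)\,d\sigma(z).
\]
The kernel $h_j$ is odd and the bilinear form $\Phi''$ is symmetric. So the double integral equals
\[
\frac12\iint h_j(z-w)\,\big(\Phi''(sX_j(z))-\Phi''(sX_j(w))\big)[G(z),G(w)]\,d\sigma(w)\,d\sigma(z).
\]
By \eqref{eq-lip} and Fact \ref{fact-trace}, this integrand is at most $C|s|\,|h_j(z-w)|\,\Phi(sX_j(z))$ in modulus. The integral is therefore at most $C|s|a_j$ in modulus, and $a_{j+1}\le(1+Cs^2)a_j$. It follows that
\[
\int\Phi(sX_J)\,d\sigma\le3n\,e^{Cs^2J}\sigma(\CC).
\]
Since $e^{s\|X\|}\le\Phi(sX)+\Phi(-sX)$, Jensen's inequality gives
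\[
\int\|X_J\|\,d\sigma\le\Big(\frac{\log(6n)}{s}+CsJ\Big)\sigma(\CC),\qquad0<s\le1 .
\]
If $\log(2n)\le J$, take $s=\sqrt{\log(2n)/J}$. Otherwise use $\|X_J\|\le CJ$.
\end{proof}

We can now prove the matrix version of the Anderson--Eiderman estimate.

\begin{theorem}\label{thm-level}
Let $F(z)=\sum_{i=1}^mB_i/(z-\alpha_i)$, where $B_i\in M_n(\CC)$ and $S=\sum_{i=1}^m\|B_i\|>0$. For every $t>0$, the compact set
\[
Z=\{\alpha_1,\dots,\alpha_m\}\cup\{z:\|F(z)\|\ge t\}
\]
can be covered by finitely many open discs of total radius at most $C\Lambda(m,n)S/t$.
\end{theorem}

\begin{proof}
Let $\tau$ be given by Theorem \ref{thm-frostman}. We must show that $t\,\tau(Z)\le C\Lambda S$, and we may suppose that $\tau(Z)>0$. Divide all lengths and the measure $\tau$ by $\tau(Z)$, divide the $B_i$ by $S$, and replace $t$ by $t\,\tau(Z)/S$. This reduces the problem to proving $t\le C\Lambda$ when $\tau(Z)=S=1$.

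Let $\mu$ have mass $w_i=\|B_i\|+1/m$ at $\alpha_i$, so that $\mu(\CC)=2$. Let $\rho_i$ be the largest $r$ with $\mu(D(\alpha_i,r))\ge12r$. Then $\rho_i\ge1/(12m)$. Put $U=\bigcup_iD(\alpha_i,\rho_i)$. By Vitali's covering lemma, some disjoint subfamily of these discs covers $U$ once its radii are tripled. The radii in this subfamily sum to at most $2/12$, so $\tau(U)\le1/2$.

Let $\nu_i$ be normalized area measure on $D(\alpha_i,\rho_i)$, and let $\nu=\sum_iw_i\nu_i$. Fix a disc $D(z,r)$ and sort the indices $i$ for which $D(\alpha_i,\rho_i)$ meets it. Class $0$ consists of those with $\rho_i\le r$, and class $j\ge1$ of those with $2^{j-1}r<\rho_i\le2^jr$. The poles of class $j$ lie within distance $2^{j+2}r$ of any one of them. By the maximality of $\rho_i$, their total mass is at most $48\cdot2^jr$. Also $\nu_i(D(z,r))\le4^{1-j}$ in class $j$. Summing over $j$ gives $\nu(D(z,r))\le384r$. Thus $\sigma=(\tau+\nu)/385$ has linear growth.

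The function $f=\sum_iB_i\,d\nu_i/d(\tau+\nu)$ satisfies $\|f\|\le1$ almost everywhere with respect to $\sigma$. For $z\notin U$, the mean value property gives
\[
F(z)=\sum_{i=1}^mB_i\int\frac{d\nu_i(w)}{z-w}.
\]
Take $J=\lceil2\log_2(2m)\rceil$ and split the kernel $1/z$ as
\[
\cK_1+(\cK_{2^{-J}}-\cK_1)+(1/z-\cK_{2^{-J}}).
\]
The first part contributes at most $1$ to $\|F(z)\|$. The modulus of the third has area integral at most $2\pi2^{-J}$, and $\nu$ has density at most $Cm^2$, so the third part contributes at most $C$. Hence, for $z\in Z\setminus U$,
\[
t\le C+385\,\Big\|\int(\cK_{2^{-J}}-\cK_1)(z-w)f(w)\,d\sigma(w)\Big\| .
\]
Integrate over $Z\setminus U$ with respect to $\tau\le385\,\sigma$. Since $\tau(Z\setminus U)\ge1/2$, Lemma \ref{lem-exp} gives $t\le C\Lambda$.
\end{proof}

\subsection{An upper bound on $\beta(T)$ using level sets}\label{sec-2.3}

The continuity argument familiar from Ger\v{s}gorin's theorem lets us move the centres of these discs to the poles.

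\begin{theorem}\label{thm-upper}
Let $T(\lambda)$ be as in \eqref{eq-T}, with arbitrary coefficients in $M_n(\CC)$. Then
\[
\beta(T)\le\|B_0\|+C\Big(\Lambda(m,n)\sum_{i=1}^m\|B_i\|\Big)^{1/2}.
\]
In particular, $\beta(T)\le C\sqrt{m\Lambda(m,n)}$ if all coefficients are unitary.
\end{theorem}

\begin{proof}
We may assume that $S=\sum_{i\ge1}\|B_i\|>0$. Apply Theorem \ref{thm-level} with $t=\sqrt{\Lambda S}$. The covering discs have total radius at most $Ct$. Let $\Omega$ be their union together with the disc $\{|\lambda|<\|B_0\|+t\}$.

For $0\le s\le1$, let $T_s$ have coefficients $sB_0,\dots,sB_m$. If $\lambda\notin\Omega$, then $\lambda$ is not a pole and $\|F(\lambda)-B_0\|<|\lambda|$, so $T_s(\lambda)$ is invertible. By \eqref{eq-det}, all eigenvalues of $C_{T_s}$ lie in $\Omega$. By continuity, the number of them in each component of $\Omega$ does not depend on $s$. For $s=0$ they are $\alpha_0,\dots,\alpha_m$. Thus every component containing an eigenvalue of $T(\lambda)$ contains some $\alpha_i$ with $0\le i\le m$.

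Consider such a component, and let $r$ be the total radius of the covering discs in it. If it contains the origin, it lies in $D(0,\|B_0\|+t+2r)$. Otherwise it lies in $D(\alpha_i,2r)$ for a pole $\alpha_i$ that it contains. Adding these radii gives $\beta(T)\le\|B_0\|+Ct$.
\end{proof}

\subsection{Choice of the coefficients using a Cantor set}\label{sec-2.4}

The example is built in two stages. The first uses a Cantor set on which the Cauchy transform behaves like a random walk, an idea that also underlies the examples of \cite{AE,ENV}. We cut the walk into $p$ blocks, with $p$ of order $\log(2\min\{m,n\})$, and use the different diagonal entries to rotate the blocks. This cancels a large linear term up to a smaller error. The second stage adjusts the poles so that this approximate cancellation produces actual zeros.

Let $\kappa$ be a sufficiently large integer and put $K=\kappa^2$. In this subsection and the next, no constant depends on $\kappa$. Divide the square $[-\frac12,\frac12]^2\subset\CC$ into $K$ equal squares, and let $\cD$ be the set of their centres. Distinct $d,e\in\cD$ satisfy $|d|\le1/\sqrt2$ and $|d-e|\ge1/\kappa$. At most $8j$ points of $\cD$ are at distance $j/\kappa$ from $d$ in the maximum norm. Hence
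\begin{equation}\label{eq-grid}
\frac1K\sum_{e\ne d}\frac1{|d-e|}\le8,\qquad
\Big|\frac1{d-e+x}-\frac1{d-e+x'}\Big|\le\frac{4\kappa|x-x'|}{|d-e|}\quad\text{if }|x|,|x'|\le\frac1{2\kappa}.
\end{equation}
Put $\phi(d)=K^{-1}\sum_{e\ne d}(d-e)^{-1}$. With $\EE$ denoting the uniform average,
\begin{equation}\label{eq-phi}
|\phi|\le8,\qquad\EE\phi=\EE\phi^2=0,\qquad\EE|\phi|^2\ge\tfrac14 .
\end{equation}
Indeed, the two averages vanish because $\phi(\ii d)=-\ii\phi(d)$. Pairing $(d,e)$ with $(e,d)$ gives $\EE[d\,\phi(d)]=(1-1/K)/2$, and the Cauchy--Schwarz inequality yields the last estimate.

For a word $v=v_1\cdots v_L\in\cD^L$, put $z_v=\sum_{k=1}^LK^{1-k}v_k$. These points are distinct and lie in $D(0,1)$.

\begin{lemma}\label{lem-signs}
There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $p,\ell\ge1$ be integers, $L=p\ell$ and $t=c_0\sqrt{pL}$. Then there are a family $\cF$ of at most $(4K)^{p-1}$ functions $\cD^L\to\{\pm1,\pm\ii\}$ and a set $\cG\subset\cD^L$ of at least $c_0K^L$ words such that, for each $v\in\cG$, some $f_v\in\cF$ satisfies $f_v(v)=1$ and
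\begin{equation}\label{eq-cancel}
\Big|t(z_v+2)+K^{-L}\sum_{u\ne v}\frac{f_v(u)}{z_v-z_u}\Big|\le C_0\sqrt L .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(u,v)$ be the least $g\in\{1,\dots,p-1\}$ with $u_{g\ell}\ne v_{g\ell}$, and let $\gamma(u,v)=p$ if there is none. Let $\cF$ consist of the functions $u\mapsto a_{\gamma(u,v)}$, where $v\in\cD^L$, $a_1,\dots,a_{p-1}\in\{\pm1,\pm\ii\}$ and $a_p=1$. Only $p-1$ letters of $v$ matter, so $\cF$ has at most $(4K)^{p-1}$ members. Such a function equals $1$ at $v$, and for it the expression inside the modulus in \eqref{eq-cancel} is
\begin{equation}\label{eq-linear}
t(z_v+2)+\sum_{g=1}^pa_gH_g(v),\qquad\text{where}\quad H_g(v)=K^{-L}\sum_{u\ne v,\ \gamma(u,v)=g}\frac1{z_v-z_u}.
\end{equation}
We claim that, for $v$ uniformly distributed in $\cD^L$,
\begin{equation}\label{eq-moments}
\EE|H_g|\ge c\sqrt\ell,\qquad\EE|H_g|^2\le C\ell .
\end{equation}

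Fix $g$. Consider the $K^{L-k}$ words $u$ that first differ from $v$ at position $k$ and have a given letter $e\ne v_k$ there. For these words,
\[
z_v-z_u=K^{1-k}(v_k-e+x),\qquad x=\sum_{h>k}K^{k-h}(v_h-u_h),\qquad|x|\le2/K .
\]
The proportion $q_k$ of them with $\gamma(u,v)=g$ does not depend on $v$ or $e$. If $(j-1)\ell<k\le j\ell$, then $q_k=0$ for $j>g$, $q_k\ge1-1/K$ for $j=g$, and $q_k\le K^{j-g}$ for $j<g$. Thus $\ell/2\le\sum_kq_k^2\le2\ell$.

Write the contribution to $H_g(v)$ of all words that first differ from $v$ at position $k$ as $q_k\phi(v_k)+\psi_k(v)$. The first term is what results from replacing $x$ by $0$, so $|\psi_k|\le64q_k/\kappa$ by \eqref{eq-grid}. The function $\psi_k$ does not depend on $v_1,\dots,v_{k-1}$.

Suppose that $v_h$ is changed to $v_h'$ for some $h>k$. Exchange the values $v_h$ and $v_h'$ of the summation variable $u_h$ as well. This preserves $\gamma(u,v)$ and changes $x$ by at most $3K^{k-h}$. By \eqref{eq-grid}, $\psi_k$ changes by at most $96\kappa K^{k-h}q_k$. Altogether, changing one letter $v_h$ changes $\psi=\sum_k\psi_k$ by at most $C\kappa^{-1}\sum_{k\le h}2^{k-h}q_k$.

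Since $\gamma$ is symmetric, $\EE H_g=0$, and so $\EE\psi=0$. Reveal the letters of $v$ one at a time. Orthogonality of martingale differences and Young's inequality give
\[
\EE|\psi|^2\le C\kappa^{-2}\sum_h\Big(\sum_{k\le h}2^{k-h}q_k\Big)^2\le C\kappa^{-2}\ell .
\]
The sum $\xi=\sum_kq_k\phi(v_k)$ has independent terms of mean zero. By \eqref{eq-phi}, $\ell/8\le\EE|\xi|^2\le128\ell$ and $\EE|\xi|^4\le C\ell^2$. H\"older's inequality gives $\EE|\xi|\ge c\sqrt\ell$. As $H_g=\xi+\psi$ and $\kappa$ is large, \eqref{eq-moments} follows.

If $p=1$, then $t\le\sqrt L$, and Markov's inequality gives \eqref{eq-cancel} for at least half of the words. Let $p\ge2$ and put $\Sigma=\sum_{g<p}|H_g|$. By \eqref{eq-moments}, $\EE\Sigma\ge c\sqrt{pL}$ and $\EE\Sigma^2\le CpL$. The Paley--Zygmund and Markov inequalities give constants $c_0$ and $C_0$ such that
\[
\Sigma\ge6c_0\sqrt{pL}=6t\qquad\text{and}\qquad\sum_{g=1}^p|H_g|^2\le C_0^2L
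\]
on a set $\cG$ of at least $c_0K^L$ words.

Fix $v\in\cG$. Since $|t(z_v+2)|\le\Sigma/2$, we can write $-t(z_v+2)=\sum_{g<p}b_gH_g(v)$ with $|b_g|\le1/2$. Each $b_g$ lies in the convex hull of $\{\pm1,\pm\ii\}$. Choose $a_1,\dots,a_{p-1}$ independently from this set, with means $b_1,\dots,b_{p-1}$. The mean square modulus of \eqref{eq-linear} is then at most $\sum_{g=1}^p|H_g(v)|^2$. So some choice satisfies \eqref{eq-cancel}.
\end{proof}

\subsection{Choice of the poles using a martingale}\label{sec-2.5}

Keep the notation of Lemma \ref{lem-signs}, and put $C_1=\lceil1600C_0^2\rceil$ and $L'=C_1L$. We continue the Cantor construction for at most $L'$ generations, lowering the density of the poles where the remaining error becomes small.

We build a finite tree whose nodes are words in $\cD$. A node $u$ of length $|u|$ is either a leaf or has the $K$ children $ud$, $d\in\cD$. It has a density $\theta_u>0$, specified below, and the following mass, size, centre and disc:
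\[
w_u=K^{-|u|},\qquad\delta_u=w_u/\theta_u,\qquad z_\emptyset=0,\quad z_{ud}=z_u+\delta_ud,\qquad Q_u=D(z_u,\delta_u).
\]
All words of length at most $L$ are nodes and have $\theta_u=1$. This agrees with the earlier definition of $z_v$. The words of length $L$ outside $\cG$ are \emph{unmarked} leaves. We regard each $f\in\cF$ as the function equal to $f(v)$ on $Q_v$, for $v\in\cD^L$.

Suppose that the nodes of length $k\ge L$ and their centres are known. Let $\mu_k$ be the probability measure with
\begin{itemize}
\item mass $w_u$ at $z_u$, for each node $u$ of length $k$, and
\item mass $w_u/2$ at each of the points $z_u\pm\varepsilon_u$, where $\varepsilon_u=\delta_u/(3\kappa)$, for each shorter leaf $u$.
\end{itemize}
For a node $u$ of length $k$ that begins with $v\in\cG$, put
\[
P_u=t(z_u+2)+\int_{\zeta\ne z_u}\frac{f_v(\zeta)\,d\mu_k(\zeta)}{z_u-\zeta},\qquad\text{and, if $k>L$,}\qquad\theta_u=|P_u/P_v|^{2/3}.
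\]
If $|P_u|\le\kappa\theta_u$, then $u$ is a \emph{marked} leaf. If not, $u$ is an unmarked leaf when $k=L+L'$, and has $K$ children when $k<L+L'$. Finally, let $\mu=\mu_{L+L'+1}$, and for $u$ beginning with $v\in\cG$ put
\[
W_u(z)=t(z+2)+\int_{\CC\setminus Q_u}\frac{f_v(\zeta)\,d\mu(\zeta)}{z-\zeta}.
\]

\begin{lemma}\label{lem-tree}
The construction is well defined. For every node $u$ that is not a leaf and all distinct $d,e\in\cD$,
\begin{equation}\label{eq-geom}
\tfrac12\le\theta_{ud}/\theta_u\le2,\qquad Q_{ud}\subset Q_u,\qquad\operatorname{dist}(Q_{ud},Q_{ue})\ge\delta_u/(2\kappa).
\end{equation}
If $u$ begins with a word of $\cG$, then
\begin{align}
|W_u(z)-P_u|&\le300\,\theta_u/\kappa&&\text{for }z\in Q_u,\label{eq-stable}\\
|P_{ud}-P_u-\theta_u\phi(d)|&\le300\,\theta_u/\kappa&&\text{if $u$ is not a leaf.}\label{eq-step}
\end{align}
\end{lemma}

\begin{proof}
The first assertion of \eqref{eq-geom} gives $\delta_{ud}\le2\delta_u/K$, which implies the other two. Assume that it holds whenever $|ud|\le k$. This is true for $k=L$. Let $u$ have length $k$ and begin with $v\in\cG$.

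In the expression defining $P_u$, replace the evaluation point $z_u$ by any $z\in Q_u$. Also, for every other node $u'$ of length $k$, redistribute the mass at $z_{u'}$ arbitrarily within $Q_{u'}$. We claim that the value changes by at most $300\,\theta_u/\kappa$.

To see this, let $a$ be the ancestor of $u$ of length $k-j$, where $1\le j\le k$, and suppose that $u$ begins with $ad$. For $e\ne d$, the disc $Q_{ae}$ carries mass $w_a/K$. For $\zeta\in Q_{ae}$, we have $z-\zeta=\delta_a(d-e+x)$ with $|x|\le4/K$. The displacements change $x$ by at most $2(2/K)^j$, and they do not change $f_v(\zeta)$. By \eqref{eq-grid}, the contribution of these discs changes by at most
\[
64\kappa(2/K)^j\theta_a\le64\kappa(4/K)^j\theta_u .
\]
The sum over $j$ is at most $280\,\theta_u/\kappa$. The linear term changes by at most $t\delta_u$. Since $t\le L$ and $\theta_u\ge2^{L-k}$,
\[
t\delta_u/\theta_u=tw_u/\theta_u^2\le LK^{-k}4^{k-L}\le LK^{-L}\le1/K .
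\]
This proves the claim.

Suppose that $u$ is not a leaf. Apply the claim with $z=z_{ud}$ and the masses of $\mu_{k+1}$. Since $f_v=1$ on $Q_u$, the other children of $u$ contribute exactly $\theta_u\phi(d)$ to $P_{ud}$. This gives \eqref{eq-step}, and so
\[
|P_{ud}-P_u|\le9\theta_u<9|P_u|/\kappa .
\]
Hence $\theta_{ud}/\theta_u=|P_{ud}/P_u|^{2/3}$ lies in $[\frac12,2]$, which completes the induction. The discs are now known to be nested at all levels. So the claim also applies to the masses of $\mu$, and gives \eqref{eq-stable}.
\end{proof}

The next lemma shows that the marked leaves cannot be covered cheaply. Its proof uses the strict subharmonicity of $|z|^{-2/3}$ away from the origin.

\begin{lemma}\label{lem-mass}
There is a measure $\pi$ on the set of marked leaves, of total mass at least $c_0/4$, such that for every node $u$ the marked leaves beginning with $u$ have mass at most $2\delta_u$.
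\end{lemma}

\begin{proof}
For each $v\in\cG$, we distribute the mass $w_v/4$ over the marked leaves beginning with $v$. The bound on the total mass, and the bound for $|u|\le L$, are then clear. If $v$ is itself a leaf, it is marked and keeps this mass.

Suppose that $v$ is not a leaf, and put $R=|P_v|$. By \eqref{eq-cancel}, $R\le C_0\sqrt L$. For a node $u$ beginning with $v$, define
\[
X_u=\frac1{w_u}\int_{Q_u}W_u\,d\mu,\qquad y_u=(R/|X_u|)^{2/3}.
\]
Either $u$ is not a leaf, or it is a child of such a node, so $|P_u|\ge\kappa\theta_u/4$ by Lemma \ref{lem-tree}. By \eqref{eq-stable}, $|X_u-P_u|\le300\,\theta_u/\kappa$. Therefore $X_u\ne0$ and
\begin{equation}\label{eq-y}
\tfrac12\le y_u\theta_u=|P_u/X_u|^{2/3}\le2 .
\end{equation}

Let $u$ be a node that is not a leaf. Since $f_v=1$ on $Q_u$ and the Cauchy kernel is odd,
\[
\frac1K\sum_{d}X_{ud}-X_u=\frac1{w_u}\sum_{d\ne e}\int_{Q_{ud}}\int_{Q_{ue}}\frac{d\mu(\zeta)\,d\mu(z)}{z-\zeta}=0 .
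\]
Thus $s_d=X_{ud}/X_u-1$ has mean exactly zero over $d\in\cD$. By Lemma \ref{lem-tree},
\[
s_d=(\theta_u/X_u)\big(\phi(d)+O(1/\kappa)\big).
\]
Put $\omega=\theta_u/|X_u|$, so that $\omega\le2/\kappa$. By \eqref{eq-phi},
\[
\EE|s_d|^2\ge\big(\tfrac14-O(1/\kappa)\big)\omega^2,\qquad|\EE s_d^2|+\EE|s_d|^3=O(\omega^2/\kappa).
\]
We insert these estimates in the expansion
\[
|1+s|^{-2/3}=1-\tfrac23\operatorname{Re}s+\tfrac19|s|^2+\tfrac49\operatorname{Re}(s^2)+O(|s|^3).
\]
For large $\kappa$, this gives $\EE y_{ud}\ge y_u(1+\omega^2/50)$. Since $|X_u|^2=R^2y_u^{-3}$, it follows from \eqref{eq-y} that
\begin{equation}\label{eq-gain}
\frac1K\sum_dy_{ud}\ge y_u+\frac{y_u^2}{M},\qquad\text{where }M=200R^2 .
\end{equation}

Now write $j=L+L'-|u|$ and put
\[
V_u=w_u\max\Big\{0,\ y_u-\frac{2M}{j+1}\Big\}.
\]
These numbers have four properties.
\begin{enumerate}
\item[(a)] $V_u\le2\delta_u$. This follows from \eqref{eq-y}.
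\item[(b)] $V_v\ge w_v/4$. Indeed, $y_v\ge1/2$ and $L'\ge1600R^2=8M$.
\item[(c)] $V_u\le\sum_dV_{ud}$ if $u$ is not a leaf. Here $j\ge1$, and if $V_u>0$, then
\[
\frac{y_u^2}{M}\ge\frac{4M}{(j+1)^2}\ge\frac{2M}{j}-\frac{2M}{j+1},
\]
so the inequality follows from \eqref{eq-gain}.
\item[(d)] $V_u=0$ if $u$ is an unmarked leaf. Here $j=0$ and $R\theta_u^{3/2}=|P_u|>\kappa\theta_u$, so $y_u\le2/\theta_u<2R^2<2M$.
\end{enumerate}
Pass the mass $w_v/4$ down the tree from $v$, dividing any positive mass at a node $u$ among its children in proportion to $V_{ud}$. By (b) and (c), each node $u$ receives at most $V_u$. By (d), all the mass arrives at marked leaves, and (a) gives the required bound.
\end{proof}

\subsection{A lower bound on $\beta(T)$ using Rouch\'e's theorem}\label{sec-2.6}

We now fix $\kappa$ as an absolute constant, large enough for the preceding lemmas, and assemble the example.

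\begin{theorem}\label{thm-lower}
For all integers $m,n\ge1$, there is an $n\times n$ rational matrix $T(\lambda)$ of the form \eqref{eq-T} such that $B_0=I$, the matrices $B_1,\dots,B_m$ are diagonal with diagonal entries in $\{\pm1,\pm\ii\}$, the poles have distinct moduli, and
\[
\beta(T)\ge c\sqrt{m\Lambda(m,n)}=c\,\sqrt m\,\big(\log(2m)\log(2\min\{m,n\})\big)^{1/4}.
\]
\end{theorem}

\begin{proof}
First suppose that $m<2K^{1+C_1}$. Take $B_1=\dots=B_m=-I$ and $0<\alpha_1<\dots<\alpha_m\le1/2$. Then $T(\lambda)=q(\lambda)I$ and $q(3/2)<0$, so there is an eigenvalue greater than $3/2$. Hence $\beta(T)\ge1$, which suffices because $m$ is bounded.

Otherwise, let $L_0\ge1$ be the largest integer with $2K^{(1+C_1)L_0}\le m$. Let $p$ be the largest integer with $p\le L_0$ and $(4K)^{p-1}\le n$. Put $\ell=\lfloor L_0/p\rfloor$, so that $L_0/2\le L=p\ell\le L_0$. Carry out the construction with these parameters. Then $\cF$ has at most $n$ members and $t=c_0\sqrt{pL}\ge c\Lambda$.

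Let $N$ be the largest multiple of $2K^{L+L'}$ not exceeding $m$, so that $N\ge m/2$. Every atom of $\mu$ has mass an integer multiple of $1/N$. Listing the atoms with repetition as $\zeta_1,\dots,\zeta_N$, we can write
\[
g_f(z):=t(z+2)+\int\frac{f(\zeta)\,d\mu(\zeta)}{z-\zeta}=t(z+2)+\frac1N\sum_{i=1}^N\frac{f(\zeta_i)}{z-\zeta_i},\qquad f\in\cF .
\]

Let $u$ be a marked leaf beginning with $v\in\cG$. On $Q_u$,
\[
g_{f_v}(z)=W_u(z)+\frac{w_u(z-z_u)}{(z-z_u)^2-\varepsilon_u^2}.
\]
Both terms are analytic on $D(z_u,\varepsilon_u/2)$. On the boundary of this disc, the second term has modulus at least $2w_u/(5\varepsilon_u)=6\kappa\theta_u/5$. By \eqref{eq-stable}, the first has modulus at most $(\kappa+1)\theta_u$, which is smaller. Rouch\'e's theorem gives a zero $\hat z_u$ of $g_{f_v}$ with $|\hat z_u-z_u|<\varepsilon_u/2$.

These finitely many inequalities are strict, so such zeros persist under two small changes. First, add the terms $1/(N(z-\zeta_i))$ for $N<i\le m$, with $|\zeta_i|\ge2$ sufficiently large, and put $f(\zeta_i)=1$ for these indices. Second, perturb the $\zeta_i$ slightly so that the numbers
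\[
\alpha_i=1+A(\zeta_i+2),\qquad\text{where }A=\sqrt{tN},
\]
have distinct moduli. We move each point that belongs to a leaf $u$ by less than $\varepsilon_u/4$, so it stays in $Q_u$. We keep the notation $g_f$, $\zeta_i$ and $\hat z_u$ after these changes.

List the members of $\cF$ as $f_1,\dots,f_n$, repeating some if necessary. Put $B_0=I$ and $B_i=\operatorname{diag}(f_1(\zeta_i),\dots,f_n(\zeta_i))$. Then
\[
T\big(1+A(z+2)\big)=\frac NA\operatorname{diag}\big(g_{f_1}(z),\dots,g_{f_n}(z)\big).
\]
So $1+A(\hat z_u+2)$ is an eigenvalue of $T(\lambda)$ for every marked leaf $u$.

Take discs as in the definition of $\beta(T)$ and pass to the variable $z$. This divides their radii by $A$, and their centres become $-2-1/A$ and $\zeta_1,\dots,\zeta_m$. All the $\hat z_u$ lie in $D(0,1)$. If one of them lies in the disc centred at $-2-1/A$, or in a disc centred at some $\zeta_i$ with $i>N$, then that disc has radius at least $1$. In this case $\beta(T)\ge A$.

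In the remaining case, the discs $D(\zeta_i,r_i)$ with $i\le N$ contain all the $\hat z_u$. Let $U_i$ be the set of marked leaves $u$ with $\hat z_u\in D(\zeta_i,r_i)$, and suppose that it is not empty. Let $u'$ be the leaf with $\zeta_i\in Q_{u'}$, and let $a$ be the longest common prefix of the words in $U_i\cup\{u'\}$.
\begin{itemize}
\item If $a$ is a leaf, then $U_i=\{a\}$ and $r_i\ge\varepsilon_a/4=\delta_a/(12\kappa)$.
\item If $a$ is not a leaf, then $u'$ and some $u\in U_i$ begin with different children of $a$. By \eqref{eq-geom}, $r_i\ge\delta_a/(2\kappa)$.
\end{itemize}
In both cases Lemma \ref{lem-mass} gives $\pi(U_i)\le2\delta_a\le24\kappa r_i$. Summing over $i$, we obtain $\sum_ir_i\ge c_0/(96\kappa)$. Therefore $\beta(T)\ge cA\ge c\sqrt{m\Lambda}$.
\end{proof}

\section{Comparison of bounds}\label{sec-3}

Theorems \ref{thm-upper} and \ref{thm-lower} show that the supremum of $\beta(T)$, over all choices of $m$ distinct poles and $n\times n$ unitary coefficients, has order $\sqrt{m\Lambda(m,n)}$. The radii in Theorem \ref{thm-upper} depend on the coefficients, whereas the Bauer--Fike radii for unitary coefficients do not. The next result gives the cost of ignoring the coefficients.

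\begin{theorem}\label{thm-apriori}
Let $m\ge1$.
\begin{enumerate}
\item[(1)] For any distinct poles $\alpha_1,\dots,\alpha_m$, there are radii $r_0,\dots,r_m$ with $\sum_ir_i\le C\sqrt{m\log(2m)}$ such that $\bigcup_{i=0}^mD(\alpha_i,r_i)$ contains the eigenvalues of \eqref{eq-T} for every $n$ and all unitary coefficients.
\item[(2)] There are distinct poles for which any such radii satisfy $\sum_ir_i\ge c\sqrt{m\log(2m)}$, even if the inclusion is required only for $n=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Lambda(m,n)\le\log(2m)$, with equality for $n=m$. Fix the poles. For each $T$ with unitary coefficients, consider the vectors $(r_0,\dots,r_m)$ that give an inclusion and have sum at most $C\sqrt{m\log(2m)}$. They form a compact set, which is nonempty by Theorem \ref{thm-upper}. Finitely many of these sets always meet, because a direct sum of such rational matrices again has unitary coefficients. By compactness, all of them have a common point. This proves (1).

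For (2), take the example of Theorem \ref{thm-lower} with $n=m$. Each diagonal entry is a scalar function of the form \eqref{eq-T}, with the same poles and with unimodular coefficients. Radii valid for all these functions have sum at least $\beta(T)$.
\end{proof}

Table \ref{tab-1} collects the bounds. Its second row comes from the following estimate of Ger\v{s}gorin type. If the coefficients are unitary and an eigenvalue $\lambda$ satisfies $|\lambda-\alpha_i|>r_i>0$ for $1\le i\le m$, then $|\lambda|\le1+\sum_{i=1}^m1/r_i$. The resulting total radius is smallest when $r_1=\dots=r_m=1$.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\hline
Choice of radii & Worst-case total radius\\
\hline\hline
Bauer--Fike theorem, as in \cite{BHJ1} & $(m+1)(1+\sqrt{4m+1})/2$\\
Ger\v{s}gorin-type estimate & $2m+1$\\
Best radii depending only on the poles & order $\sqrt m\,(\log(2m))^{1/2}$\\
Best radii depending on $T$ & order $\sqrt m\,\big(\log(2m)\log(2\min\{m,n\})\big)^{1/4}$\\
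\hline
\end{tabular}
\caption{Discs centred at the origin and the poles, for unitary coefficients.}
\label{tab-1}
\end{table}

\begin{remark}\hfill
\begin{enumerate}
\item[(1)] For fixed $n$, knowledge of the coefficients saves a factor of order $(\log(2m))^{1/4}$ in the worst case. The saving is bounded when $n$ is at least a fixed positive power of $m$. Since the example is diagonal, noncommuting coefficients increase the worst case by at most a constant factor.

\item[(2)] The factor $\Lambda(m,n)$ in Theorem \ref{thm-level} also has the optimal order. Suppose that, for given $m$ and $n$, that theorem holds for unitary residues with $\Lambda'$ in place of $C\Lambda$. The proof of Theorem \ref{thm-upper} then gives $\beta(T)\le1+3\sqrt{m\Lambda'}$ for unitary coefficients. By Theorem \ref{thm-lower}, $\Lambda'\ge c\Lambda(m,n)$ once $m$ exceeds an absolute constant.

\item[(3)] We have not optimized the constants, and the construction needs very large $m$. The results determine orders of growth and do not give a practical rule for choosing the radii when $m$ is small.
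\end{enumerate}
\end{remark}

\section{Numerical illustration}\label{sec-4}

We close with an example that can be evaluated by hand.

\begin{example}\label{ex-1}
Let $B_0=I$, $B_1=\dots=B_m=-I$ and $\alpha_j=j\varepsilon$, where $\varepsilon>0$. Then $T(\lambda)=q(\lambda)I$. The function $q$ has one zero between each two consecutive poles. As $\varepsilon\to0$, its other two zeros tend to the roots of $x^2-x-m$. Hence $\beta(T)\to(1+\sqrt{4m+1})/2$. In the limit, one Bauer--Fike disc needs its full radius and the other $m$ can be shrunk to points. Table \ref{tab-2} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{r|r|r|r}
\hline
$m$ & Bauer--Fike total & Ger\v{s}gorin-type total & $\lim_{\varepsilon\to0}\beta(T)$\\
\hline\hline
2 & 6 & 5 & 2\\
12 & 52 & 25 & 4\\
110 & 1221 & 221 & 11\\
\hline
\end{tabular}
\caption{Total radii for Example \ref{ex-1}.}
\label{tab-2}
\end{table}

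This example might suggest that a total radius of order $\sqrt m$ always suffices for unitary coefficients. Theorem \ref{thm-lower} shows that it does not, even for $n=1$.
\end{example}

\end{document}
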